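\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Gnc}{\mathcal{G}_{\mathrm{nc}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Iq}[1]{\mathcal{I}_{#1}}
\newcommand{\Kc}[1]{\overline{\mathcal{K}_{#1}}}
\newcommand{\Haem}{\mathcal{H}^{\CC}_f}
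\newcommand{\fcc}{\overline{\chi_f}}
\newcommand{\tht}[1]{\vartheta^{[#1]}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\EE}{\mathbb{E}}

\title{Sharpness of the range of exponents in the asymptotic spectrum of noncommutative graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each point of the asymptotic spectrum of noncommutative graphs bounds the Shannon capacity of quantum channels from above, and takes the value $d^\alpha$ on the noiseless $d$-dimensional channel for some exponent $\alpha\ge1$. Vrana proved that the exponents with which a given spectral point of graphs extends to noncommutative graphs form a half-line or the empty set. We show that this picture is sharp in two ways. First, for a dense set of $\alpha\in[1,\infty)$ we construct a channel whose Shannon capacity is attained by a spectral point of exponent $\alpha$ and by no point of any other exponent. Omitting any open interval of exponents costs an unbounded factor. More generally, the best bound available at exponent $\alpha$ can be made to follow any finite sum $\sum_k\rho_k^\alpha$ with positive rational $\rho_k$, up to an additive error of $1$. Second, for every real $\alpha\ge1$ we give an explicit spectral point of graphs whose set of admissible exponents is exactly $[\alpha,\infty)$. These parameters increase from the Lov\'asz number to the fractional clique cover number.
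\end{abstract}

\section{Introduction}

By a theorem of Zuiddam \cite{Zui19}, the Shannon capacity \cite{Sha56} of a graph is the least value assigned to it by a point of the \emph{asymptotic spectrum} $\Delta(\Gr,\le)$. These points are the normalized, additive and multiplicative graph parameters that are monotone under cohomomorphisms. For a quantum channel the confusability graph is replaced by a noncommutative graph \cite{DSW13}, and the same axioms define a set $\Delta(\Gnc,\le)$ of upper bounds on the unassisted zero-error capacity \cite{LZ21}.

The restriction map from $\Delta(\Gnc,\le)$ to $\Delta(\Gr,\le)$ was investigated by Vrana \cite{Vra22}. He observed that every $F\in\Delta(\Gnc,\le)$ has an \emph{exponent} $\alpha\ge1$, determined by its values $F(\Iq{d})=d^\alpha$ on noiseless quantum channels, and called $\alpha$ \emph{admissible} for $f\in\Delta(\Gr,\le)$ if $f$ has an extension with this exponent. His main theorem says that an admissible exponent remains admissible when it is increased. It is natural to look for a sharper statement in two directions.

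One may ask whether the large exponents can be discarded. Increasing the exponent can only increase the value on a sum of products of classical channels and noiseless quantum channels. Accordingly, it is remarked in \cite[Section 3]{Vra22}, in the case of the Lov\'asz number, that the extensions obtained in this way appear to be weaker bounds on the Shannon capacity, although they might be useful for the quantum capacity. It is thus conceivable that the exponent $1$ suffices for the Shannon capacity, or at least the interval $[1,2]$, which includes the exponent of the quantum Lov\'asz number of \cite{DSW13}.

One may also ask which half-lines occur. Every set of admissible exponents determined in \cite{Vra22} is either empty or the whole of $[1,\infty)$. For certain fractional Haemers bounds in positive characteristic small exponents are excluded there, but no extension is shown to exist. These examples leave room for a dichotomy.

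We construct examples showing that neither improvement is possible.

\paragraph{Results.}
For a nonzero noncommutative graph $S$, let $m_S(\alpha)$ be the least value of $F(S)$ over all $F\in\Delta(\Gnc,\le)$ of exponent $\alpha$. We prove the following about these functions:
\begin{itemize}
\item for any positive rationals $\rho_1,\dots,\rho_\ell$ there is an explicit $S$ such that
\[
\sum_k\rho_k^\alpha\le m_S(\alpha)\le1+\sum_k\rho_k^\alpha\qquad\text{for all }\alpha\ge1,
\]
and the upper bound is witnessed by extensions of a single graph parameter, the complex fractional Haemers bound (Theorem~\ref{thm:quotient});
\item for a dense set of $\alpha\in[1,\infty)$ there is an $S$ whose Shannon capacity is attained at exponent $\alpha$ and at no other exponent, and the points with exponent outside any given nonempty open subinterval of $[1,\infty)$ do not approximate the Shannon capacity within any constant factor (Theorem~\ref{thm:capacity});
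\item up to scaling and locally uniform limits, the functions $\log m_S$ are exactly the continuous nonnegative convex functions $u$ for which $u(\alpha)/\alpha$ is nonincreasing (Theorem~\ref{thm:profiles}).
\end{itemize}

For ordinary graphs we introduce a parameter $\tht{\alpha}$ for each real $\alpha\ge1$, and prove that
\begin{itemize}
\item $\tht{\alpha}\in\Delta(\Gr,\le)$, and its set of admissible exponents is exactly $[\alpha,\infty)$ (Theorem~\ref{thm:halflines});
\item $\tht{1}$ is the Lov\'asz number, and $\tht{\alpha}$ increases to the fractional clique cover number as $\alpha\to\infty$ (Proposition~\ref{prop:endpoints}).
\end{itemize}

The channels behind the first group of results generalize those of Duan \cite{Dua09}, which have no zero-error capacity but transmit arbitrarily much information when combined with one noiseless qubit. Such activation gives lower bounds on $m_S$. Our contribution is a nearly matching upper bound at every exponent. In operational terms, it determines to within one bit the capacity of a family of such channels at every rate of noiseless quantum assistance (Corollary~\ref{cor:tradeoff}).

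Continuous families in $\Delta(\Gr,\le)$ were previously obtained by log-convex interpolation \cite{Vra21} and, recently, from R\'enyi divergences by Mghirbi and Douglas \cite{MD26}. We compare them with $\tht{\alpha}$ in Section~\ref{sec:comments}.

\paragraph{Organization of this paper.}
Section~\ref{sec:preliminaries} fixes notation and states the results that we import. In Section~\ref{sec:prescribed} we derive a formula for $m_S$, construct an approximate inverse of the tensor product with a noiseless quantum channel, and deduce the first group of results. Section~\ref{sec:halflines}, which is independent of Section~\ref{sec:prescribed}, treats the parameters $\tht{\alpha}$. Section~\ref{sec:comments} collects remarks and open questions.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Graphs and noncommutative graphs.}

Graphs are finite and simple, Hilbert spaces are complex and finite dimensional, and $\log$ is to base $2$. For vertices, $g\simeq g'$ means that they are equal or adjacent. In the strong product $G\boxtimes H$ this relation holds if it holds in both coordinates. We write $H\le G$ if some map $\varphi:V(H)\to V(G)$ satisfies $h\not\simeq h'\Rightarrow\varphi(h)\not\simeq\varphi(h')$. The subgraph induced on $W$ is $H[W]$.

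A \emph{noncommutative graph} on $\cV$ is a self-adjoint subspace $X\subseteq\cB(\cV)$ that contains the identity, and we put $|X|=\dim\cV$. We write $Y\le X$ if there is a \emph{cohomomorphism} \cite{Sta16}, that is, a finite family of linear maps $E_i$ from the space of $Y$ to that of $X$ with $\sum_iE_i^*E_i=I$ and $E_i^*XE_j\subseteq Y$ for all $i,j$. A graph $G$ is identified with $S_G=\operatorname{span}\{\ket{g}\bra{g'}:g\simeq g'\}$. The noiseless channels correspond to $\Iq{d}=\CC I\subseteq\cB(\CC^d)$ and to the space $\Kc{d}$ of diagonal $d\times d$ matrices. We have $\Kc{d}\le\Iq{d}$, and $\Iq{1}\le X\le\Iq{|X|}$ for every $X\neq0$. The independence number and the Shannon capacity are
\[
\ind(X)=\max\{N:\Kc{N}\le X\},\qquad\Theta(X)=\sup_{n\ge1}\ind(X^{\otimes n})^{1/n}.
\]

Up to unitary equivalence, noncommutative graphs form a semiring $\Gnc$ under $\oplus$ and $\otimes$, which contains the semiring $\Gr$ of graphs. As in \cite{Vra22}, $\cA$ denotes the subsemiring of the finite sums
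\[
A=\bigoplus_rS_{H_r}\otimes\Iq{r}.
\]
We regard $A$ as the graph $\bigsqcup_rH_r$, with vertex set $V(A)$, in which each $h\in V(H_r)$ carries the dimension $\pi(h)=r$. This gives a meaning to $A[W]$ for $W\subseteq V(A)$. The elements without edges, $\bigoplus_k\Iq{r_k}$, form a subsemiring $\cA_0$.

The next lemma is \cite[Lemma 3.5]{Vra22} with arbitrary noncommutative graphs in place of the noiseless channels on the right hand side. The argument is unchanged.

\begin{lemma}\label{lem:normal}
Let $A\in\cA$ and $X=\bigoplus_jS_{G_j}\otimes X_j$ with $X_j\subseteq\cB(\cV_j)$. Then $A\le X$ if and only if one can assign to each $h\in V(A)$ an index $j(h)$, a vertex $\varphi(h)\in V(G_{j(h)})$ and an isometry $U_h:\CC^{\pi(h)}\to\cV_{j(h)}$ such that, whenever $\varphi(h)\simeq\varphi(h')$ in $\bigsqcup_jG_j$,
\begin{equation}\label{eq:normal}
U_h^*X_{j(h)}U_{h'}\subseteq\begin{cases}\CC I_{\pi(h)}&\text{if }h\simeq h',\\0&\text{otherwise.}\end{cases}
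\end{equation}
\end{lemma}
\begin{proof}
For a vertex $v$ on either side, let $J_v=\ket{v}\otimes I$ be the inclusion of its block. The right hand side of \eqref{eq:normal} is $J_h^*AJ_{h'}$. Given the data in the statement, the maps $J_{\varphi(h)}U_hJ_h^*$ form a cohomomorphism.

Conversely, let $(E_i)$ be a cohomomorphism. For each $h$ there are $i(h)$ and $\varphi(h)$ with $U_h:=J_{\varphi(h)}^*E_{i(h)}J_h\neq0$. If $\varphi(h)\simeq\varphi(h')$, then $J_{\varphi(h)}X_{j(h)}J_{\varphi(h')}^*\subseteq X$, which gives \eqref{eq:normal}. In particular $U_h^*U_h$ is a nonzero scalar, so $U_h$ can be rescaled to an isometry.
\end{proof}

Taking one-vertex graphs $G_j$, we obtain
\begin{equation}\label{eq:split}
A\le X\oplus Y\quad\Longrightarrow\quad A[W]\le X\text{ and }A[W^c]\le Y\text{ for some }W\subseteq V(A).
\end{equation}
Hence $\ind$ is additive. Since deleting edges moves an element up in the preorder, we also have
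\begin{equation}\label{eq:cut}
A\le A[W]\oplus A[W^c]\qquad\text{for all }A\in\cA\text{ and }W\subseteq V(A).
\end{equation}

\subsection{Preordered semirings and exponents.}

For a commutative semiring $\cC$ with a preorder $\preccurlyeq$ that is compatible with both operations, $\Delta(\cC,\preccurlyeq)$ is the set of monotone semiring homomorphisms $\cC\to\RR_{\ge0}$. Its elements are called \emph{spectral points}. Every $F\in\Delta(\Gnc,\le)$ satisfies $\Theta\le F$. From Strassen's theory we need only the existence of a point.

\begin{theorem}[\cite{Str88}; see also {\cite[Theorem 2.1]{Vra22}}]\label{thm:Strassen}
Suppose that $\preccurlyeq$ induces the usual order on the natural numbers, and that for every nonzero $x\in\cC$ there is a natural number $N$ with $1\preccurlyeq Nx$ and $x\preccurlyeq N$. Then $\Delta(\cC,\preccurlyeq)\neq\emptyset$.
\end{theorem}

For $f\in\Delta(\Gr,\le)$ and $\alpha\ge1$, a homomorphism $f_\alpha:\cA\to\RR_{\ge0}$ is defined by
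\[
f_\alpha\Big(\bigoplus_rS_{H_r}\otimes\Iq{r}\Big)=\sum_rf(H_r)r^\alpha.
\]
Its restriction to $\cA_0$ does not depend on $f$, and we denote it by $\nu_\alpha$. Thus $\nu_\alpha(\bigoplus_k\Iq{r_k})=\sum_kr_k^\alpha$.

The complex \emph{fractional Haemers bound} $\Haem(H)$ \cite{Bla13,BC19} is the infimum of $\rank(N)/r$ over $r\ge1$ and complex block matrices $N=(N_{hh'})_{h,h'\in V(H)}$ with $r\times r$ blocks such that $N_{hh}=I_r$ and $N_{hh'}=0$ for $h\not\simeq h'$. It belongs to $\Delta(\Gr,\le)$ \cite{BC19,Zui19}.

\begin{theorem}[{\cite[Section 3]{Vra22}}]\label{thm:Vrana}
\leavevmode
\begin{enumerate}
\item Every $F\in\Delta(\Gnc,\le)$ restricts to some $f_\alpha$ on $\cA$. Conversely, $f_\alpha$ extends to a point of $\Delta(\Gnc,\le)$ if and only if it is monotone on $\cA$. In this case $\alpha$ is called admissible for $f$.
\item If $\alpha$ is admissible for $f$, so is every larger number.
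\item Every $\alpha\ge1$ is admissible for $\Haem$. No exponent is admissible for the fractional clique cover number $\fcc$.
\end{enumerate}
\end{theorem}

Since $f_\alpha(A)$ is continuous in $\alpha$, a nonempty set of admissible exponents is a closed half-line.

\section{Bounds with a prescribed exponent}\label{sec:prescribed}

We begin by reducing the existence of a spectral point with a small value on $S$ to a converse bound for coding over the powers of $S$. The reduction is in the spirit of the generalizations of Strassen's theorem in \cite{Fri21a,Vra22b}, and we give a direct proof.

\begin{lemma}\label{lem:point}
Let $\psi:\Gnc\to\RR_{\ge0}$ be additive and monotone with $\psi(\Iq{1})>0$, and suppose that $\psi(\Iq{2}\otimes Z)\le C\psi(Z)$ for some constant $C$ and all $Z$. Then there is an $F\in\Delta(\Gnc,\le)$ such that, for all $X$,
\[
\inf_{Z\neq0}\frac{\psi(X\otimes Z)}{\psi(Z)}\le F(X)\le\sup_{Z\neq0}\frac{\psi(X\otimes Z)}{\psi(Z)}.
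\]
\end{lemma}
\begin{proof}
Write $X\preccurlyeq Y$ if $\psi(X\otimes Z)\le\psi(Y\otimes Z)$ for all $Z$. This preorder contains $\le$ and is compatible with products. By additivity it is compatible with sums and induces the usual order on the natural numbers. If $X\neq0$ and $2^k\ge|X|$, then
\[
\Iq{1}\preccurlyeq X\preccurlyeq\Iq{2}^{\otimes k}\preccurlyeq\Kc{\lceil C\rceil^k}.
\]
Theorem~\ref{thm:Strassen} provides $F\in\Delta(\Gnc,\preccurlyeq)\subseteq\Delta(\Gnc,\le)$. If a fraction $a/b$ of positive integers is at least the supremum in the statement, then $\Kc{b}\otimes X\preccurlyeq\Kc{a}$, and so $F(X)\le a/b$. The lower bound follows in the same way.
\end{proof}

\begin{proposition}\label{prop:least}
Let $S\in\Gnc$ be nonzero.
\begin{enumerate}
\item Let $\cC$ be $\cA$ or $\cA_0$, and let $g\in\Delta(\cC,\le)$. The minimum of $F(S)$ over the extensions $F\in\Delta(\Gnc,\le)$ of $g$ exists and equals
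\begin{equation}\label{eq:least}
s=\sup\Big\{\big(g(A)/g(B)\big)^{1/n}:n\ge1,\ A,B\in\cC\setminus\{0\},\ A\le S^{\otimes n}\otimes B\Big\}.
\end{equation}
\item If $\Iq{2}\le S$, then $F(S)=\Theta(S)$ for some $F\in\Delta(\Gnc,\le)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Every extension satisfies $F(S)\ge s$ by monotonicity. For the converse, let
\[
\phi(X)=\sup\{g(A)/g(B):A,B\in\cC,\ B\neq0,\ A\le X\otimes B\}.
\]
This function is monotone, $\phi(\Iq{1})=1$, and $\phi(X)\le g(\Iq{|X|})$ for $X\neq0$. For nonzero $B'\in\cC$ we have $\phi(B'\otimes X)=g(B')\phi(X)$. Here one inequality follows by absorbing $B'$ into $B$, and the other by multiplying $A\le X\otimes B$ with $B'$.

The function $\phi$ is subadditive by \eqref{eq:split} and \eqref{eq:cut}. It is superadditive because $A\le X\otimes B$ and $A'\le Y\otimes B'$ imply
\[
(A\otimes B')\oplus(A'\otimes B)\le(X\oplus Y)\otimes B\otimes B'.
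\]

For $t>s$ put
\begin{equation}\label{eq:series}
\psi(X)=\sum_{n=0}^\infty t^{-n}\phi(S^{\otimes n}\otimes X).
\end{equation}
The series converges, since $\phi(S^{\otimes n}\otimes X)\le g(\Iq{|X|})s^n$. Its sum is additive and monotone, $\psi(\Iq{1})\ge1$, and for all $Z$ and all $B'\in\cC$,
\[
\psi(B'\otimes Z)=g(B')\psi(Z),\qquad\psi(S\otimes Z)\le t\psi(Z).
\]
Lemma~\ref{lem:point} gives an extension $F_t$ of $g$ with $F_t(S)\le t$. As $F_t(X)\le g(\Iq{|X|})$, Tychonoff's theorem yields a pointwise cluster point $F$ for $t\downarrow s$. It is a spectral point that extends $g$, and $F(S)\le s$.

(ii) Use \eqref{eq:series} with $\phi=\ind$ and $t>\Theta(S)$. Every $X$ satisfies $X\le S^{\otimes k}$ for some $k$, so $\ind(S^{\otimes n}\otimes X)\le\Theta(S)^{n+k}$ and the series converges. Moreover, $\psi(\Iq{2}\otimes Z)\le\psi(S\otimes Z)\le t\psi(Z)$. Lemma~\ref{lem:point} gives $F_t$ with $F_t(S)\le t$, and hence $F_t(X)\le t^k$. Take a cluster point for $t\downarrow\Theta(S)$.
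\end{proof}

The points of exponent $\alpha$ are the extensions of $\nu_\alpha$, which is monotone by Theorem~\ref{thm:Vrana}(iii). Therefore
\[
m_S(\alpha)=\min\{F(S):F\in\Delta(\Gnc,\le)\text{ has exponent }\alpha\}
\]
is well defined for all $\alpha\ge1$.

\begin{corollary}\label{cor:shape}
For $S\neq0$ the function $\log m_S$ is nonnegative, convex and continuous on $[1,\infty)$, and $\alpha^{-1}\log m_S(\alpha)$ is nonincreasing.
\end{corollary}
\begin{proof}
Apply \eqref{eq:least} to $\cA_0$ and $\nu_\alpha$. If $B=\bigoplus_j\Iq{D_j}$, then \eqref{eq:split} splits $A$ into summands $A_j\le S^{\otimes n}\otimes\Iq{D_j}$, and $\nu_\alpha(A)/\nu_\alpha(B)\le\max_j\nu_\alpha(A_j)/D_j^\alpha$. It follows that
\[
\log m_S(\alpha)=\sup\Big\{\frac1n\log\sum_k(r_k/D)^\alpha:\bigoplus_k\Iq{r_k}\le S^{\otimes n}\otimes\Iq{D}\Big\}.
\]
Each function in the supremum is convex and continuous. It is nonincreasing after division by $\alpha$, because $\ell_\alpha$-norms decrease with $\alpha$. The supremum is thus finite, convex and lower semicontinuous, which on an interval implies continuity. Nonnegativity follows from $\Iq{1}\le S$.
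\end{proof}

The inequalities $\bigoplus_k\Iq{r_k}\le X$ in this formula describe the exact transmission of hybrid classical-quantum information, which is studied by Salzmann and Singh \cite{SS26}. The use of $\ell_\alpha$-norms to compare hybrid memories is due to Kuperberg \cite{Kup03}.

\subsection{Division by a noiseless channel}

Tensoring with $\Iq{d}$ multiplies $m_S(\alpha)$ by $d^\alpha$. To make large exponents useful we need an operation with the opposite effect. Let $\mathfrak{sl}_d$ be the space of traceless $d\times d$ matrices.

\begin{definition}
For a nonzero noncommutative graph $R\subseteq\cB(\cV)$ and an integer $d\ge2$, let
\[
R/d=R\otimes\CC I_d+\cB(\cV)\otimes\mathfrak{sl}_d=\{x\in\cB(\cV\otimes\CC^d):\Tr_{\CC^d}x\in R\}.
\]
\end{definition}

For example, $\Kc{M}/d$ consists of the $M\times M$ block matrices with $d\times d$ blocks whose off-diagonal blocks are traceless. The definition is modelled on Duan's channels \cite{Dua09}; for the case $\Iq{r}/2$ see also \cite{DSW13}. As in those examples, $R$ is recovered by sending the two halves of a maximally entangled state through $R/d$ and $\Iq{d}$. Indeed, the isometry $E:v\mapsto d^{-1/2}\sum_iv\otimes\ket{i}\otimes\ket{i}$ satisfies $E^*(x\otimes I_d)E=d^{-1}\Tr_{\CC^d}x$, and so
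\begin{equation}\label{eq:activation}
R\le(R/d)\otimes\Iq{d}.
\end{equation}

Our aim is to show that joint coding over many copies of $R/d$ achieves little more than \eqref{eq:activation}. We remove the copies one at a time. This destroys the symmetry between the two sides of \eqref{eq:normal}, so the induction is carried out for a relaxed notion of code.

\begin{definition}
An \emph{$r$-dimensional two-sided representation} of a graph $H$ in $X\subseteq\cB(\cV)$ consists of linear maps $\Lambda_h,\Gamma_h:\CC^r\to\cV$ for $h\in V(H)$ such that
\[
\Lambda_h^*X\Gamma_h=\CC I_r\quad\text{for all }h,\qquad\Lambda_h^*X\Gamma_{h'}=0\quad\text{for }h\not\simeq h'.
\]
For fixed $\alpha\ge1$, let $\beta(X)\in[0,\infty]$ be the supremum of $\Haem(H)(r/D)^\alpha$ over all $r,D\ge1$ and all graphs $H$ that have an $r$-dimensional two-sided representation in $X\otimes\Iq{D}$.
\end{definition}

The first condition is an equality, so in particular $\Lambda_h^*X\Gamma_h\neq0$. We will not need $\beta$ to be monotone. We will repeatedly use the consequence $\Haem(H)\le\Haem(H[W])+\Haem(H[W^c])$ of \eqref{eq:cut}.

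\begin{lemma}\label{lem:beta}
We have $\beta(\Iq{1})\le1$, and $\beta(R\otimes X)\le\nu_\alpha(R)\beta(X)$ for all nonzero $R\in\cA_0$ and all $X$.
\end{lemma}
\begin{proof}
Consider an $r$-dimensional two-sided representation of a nonempty graph $H$ in $\Iq{D}$. After rescaling, $\Lambda_h^*\Gamma_h=I_r$, so $r\le D$. The block matrix $(\Lambda_h^*\Gamma_{h'})_{h,h'}$ has rank at most $D$, whence $\Haem(H)\le D/r\le(D/r)^\alpha$. This proves the first claim.

The inequality $\beta(\Iq{e}\otimes X)\le e^\alpha\beta(X)$ follows from $\Iq{e}\otimes\Iq{D}=\Iq{eD}$, so it remains to show that $\beta$ is subadditive. Take a two-sided representation of $H$ in $Y'\oplus Y''$, where $Y'=X'\otimes\Iq{D}$ and $Y''=X''\otimes\Iq{D}$, and split each map into its two components. Then
\[
\Lambda_h^*(Y'\oplus Y'')\Gamma_{h'}=(\Lambda'_h)^*Y'\Gamma'_{h'}+(\Lambda''_h)^*Y''\Gamma''_{h'}
\]
as a sum of subspaces. Let $W$ be the set of $h$ with $(\Lambda'_h)^*Y'\Gamma'_h\neq0$. The components represent $H[W]$ in $Y'$ and $H[W^c]$ in $Y''$. Hence $\beta(X'\oplus X'')\le\beta(X')+\beta(X'')$.
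\end{proof}

The next lemma is the main step. It divides the vertices into those for which the factor $R/d$ can be dropped and those for which it can be replaced by $R$, with the dimension of the representation multiplied by $d$.

\begin{lemma}\label{lem:key}
For all nonzero $R,X\in\Gnc$ and $d\ge2$,
\[
\beta\big((R/d)\otimes X\big)\le\beta(X)+d^{-\alpha}\beta(R\otimes X).
\]
\end{lemma}
\begin{proof}
Let $R\subseteq\cB(\cV)$ and $Y=X\otimes\Iq{D}\subseteq\cB(\cW)$, and let $\Lambda_h,\Gamma_h:\CC^r\to\cV\otimes\CC^d\otimes\cW$ be a two-sided representation of $H$ in $(R/d)\otimes Y$. Put $\cN=\cB(\cV)\otimes\mathfrak{sl}_d\subseteq R/d$ and
\[
W=\{h\in V(H):\Lambda_h^*(\cN\otimes Y)\Gamma_h\neq0\}.
\]

We first represent $H[W]$ in $Y$. Fix a basis of $\cV$. For $u,v\in\cV$, $a\in\CC^d$ and an antisymmetric $d\times d$ matrix $Q$, let
\[
z(u,v,a,Q)=uv^{\mathsf T}\otimes a(Qa)^{\mathsf T}.
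\]
This operator has rank at most one, and it lies in $\cN$ because $a^{\mathsf T}Qa=0$. For $i\neq j$ and $Q=e_je_i^{\mathsf T}-e_ie_j^{\mathsf T}$, the choices $a=e_i$ and $a=e_i+e_j$ give the second factors $e_ie_j^{\mathsf T}$ and $(e_i+e_j)(e_j-e_i)^{\mathsf T}$. These span $\mathfrak{sl}_d$, so the values of $z$ span $\cN$.

For each $h\in W$ there is therefore a $y_h\in Y$ such that $\Lambda_h^*(z\otimes y_h)\Gamma_h$ is a nonzero polynomial function of $(u,v,a,Q)$. Finitely many nonzero polynomials on a complex vector space are simultaneously nonzero at some point. Let $\ket{\xi}\bra{\eta}\in\cN$ be the value of $z$ at such a point, and put $\Lambda'_h=(\bra{\xi}\otimes I)\Lambda_h$ and $\Gamma'_h=(\bra{\eta}\otimes I)\Gamma_h$. Then
\[
(\Lambda'_h)^*Y\Gamma'_{h'}=\Lambda_h^*(\ket{\xi}\bra{\eta}\otimes Y)\Gamma_{h'}\subseteq\Lambda_h^*\big((R/d)\otimes Y\big)\Gamma_{h'},
\]
and the left hand side is nonzero for $h=h'\in W$. This is an $r$-dimensional two-sided representation of $H[W]$ in $Y$, and so
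\begin{equation}\label{eq:first}
\Haem(H[W])(r/D)^\alpha\le\beta(X).
\end{equation}

Next we represent $H[W^c]$ in $R\otimes Y$. For $h\in W^c$ let
\[
\Lambda_{h,i}=(I\otimes\bra{i}\otimes I)\Lambda_h,\qquad\tilde\Lambda_h=(\Lambda_{h,1}\ \cdots\ \Lambda_{h,d}):\CC^{dr}\to\cV\otimes\cW,
\]
and define $\tilde\Gamma_h$ in the same way. For $x\in R$ and $y\in Y$, the $(i,j)$ block of $\tilde\Lambda_h^*(x\otimes y)\tilde\Gamma_{h'}$ is
\begin{equation}\label{eq:block}
\Lambda_h^*(x\otimes\ket{i}\bra{j}\otimes y)\Gamma_{h'}.
\end{equation}
Since $x\otimes\ket{i}\bra{j}\in R/d$, all these blocks vanish when $h\not\simeq h'$.

Now let $h=h'\in W^c$. The matrix $\ket{i}\bra{j}-\delta_{ij}I_d/d$ is traceless, so by the definition of $W$ the block \eqref{eq:block} equals
\[
\frac{\delta_{ij}}{d}\Lambda_h^*(x\otimes I_d\otimes y)\Gamma_h=\delta_{ij}\lambda_h(x,y)I_r
\]
for a scalar $\lambda_h(x,y)$ that does not depend on $i,j$. Thus $\tilde\Lambda_h^*(x\otimes y)\tilde\Gamma_h=\lambda_h(x,y)I_{dr}$. If $\lambda_h$ vanished identically, then $R/d=R\otimes\CC I_d+\cN$ would give $\Lambda_h^*((R/d)\otimes Y)\Gamma_h=0$, a contradiction. We have obtained a two-sided representation of dimension $dr$, and so
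\begin{equation}\label{eq:second}
\Haem(H[W^c])(dr/D)^\alpha\le\beta(R\otimes X).
\end{equation}
Dividing \eqref{eq:second} by $d^\alpha$ and adding \eqref{eq:first} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:quotient}
Let $R=\Iq{r_1}\oplus\dots\oplus\Iq{r_\ell}$ with $\ell\ge1$, let $d\ge2$, and put $p(\alpha)=\sum_k(r_k/d)^\alpha$. For every $\alpha\ge1$,
\begin{enumerate}
\item each $F\in\Delta(\Gnc,\le)$ of exponent $\alpha$ satisfies $F(R/d)\ge p(\alpha)$;
\item some $F\in\Delta(\Gnc,\le)$ of exponent $\alpha$ extends $\Haem$ and satisfies $F(R/d)\le1+p(\alpha)$.
\end{enumerate}
In particular, $p\le m_{R/d}\le1+p$ on $[1,\infty)$.
\end{theorem}
\begin{proof}
Part (i) follows by applying $F$ to \eqref{eq:activation}. For (ii), write $S=R/d$, $f=\Haem$ and $c=1+p(\alpha)$. Lemmas~\ref{lem:beta} and~\ref{lem:key} give $\beta(S\otimes X)\le c\beta(X)$ for $X\neq0$, and hence $\beta(S^{\otimes n})\le c^n$. By Theorem~\ref{thm:Vrana}(iii) and Proposition~\ref{prop:least}(i), it suffices to show that
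\begin{equation}\label{eq:goal}
A\le S^{\otimes n}\otimes B\quad\Longrightarrow\quad f_\alpha(A)\le c^nf_\alpha(B)
\end{equation}
for nonzero $A=\bigoplus_rS_{H_r}\otimes\Iq{r}$ and $B=\bigoplus_DS_{G_D}\otimes\Iq{D}$.

Apply Lemma~\ref{lem:normal} with $X_D=S^{\otimes n}\otimes\Iq{D}$ to obtain $\varphi$ and $U_h$. Fix $r$ and $D$, and let $H_{r,D}$ be the subgraph of $H_r$ induced on the vertices that $\varphi$ sends to $G_D$. Let $K$ be the graph on the same vertices in which distinct $h,h'$ are adjacent when $U_h^*X_DU_{h'}\neq0$. This relation is symmetric because $X_D$ is self-adjoint.

By \eqref{eq:normal}, the map $h\mapsto(\varphi(h),h)$ shows that $H_{r,D}\le G_D\boxtimes K$. Moreover, $\Lambda_h=\Gamma_h=U_h$ is an $r$-dimensional two-sided representation of $K$ in $X_D$. Consequently
\[
f(H_{r,D})r^\alpha\le f(G_D)f(K)r^\alpha\le c^nf(G_D)D^\alpha.
\]
Summing over $D$ and using \eqref{eq:cut}, we get $f(H_r)r^\alpha\le c^nf_\alpha(B)$. Therefore
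\[
f_\alpha(A)\le\kappa(A)c^nf_\alpha(B),
\]
where $\kappa(A)$ is the number of distinct dimensions $\pi(h)$ that occur in $A$. Apply this to $A^{\otimes k}\le S^{\otimes nk}\otimes B^{\otimes k}$. Since $\kappa(A^{\otimes k})\le(k+1)^{\kappa(A)}$, taking $k$th roots and letting $k\to\infty$ proves \eqref{eq:goal}.
\end{proof}

Every nonempty finite sum $\sum_k\rho_k^\alpha$ with positive rational $\rho_k$ is of the form $p(\alpha)$, as one sees by choosing a common denominator $d\ge2$. The constant $1$ in (ii) cannot be replaced by a smaller one, because $F(R/d)\ge1$ while $p(\alpha)$ can be arbitrarily small.

\subsection{Concrete channels}

\paragraph{Shannon capacity.}
The direct sum of a channel on which the best bound essentially decreases with the exponent and one on which it increases singles out an intermediate exponent.

\begin{theorem}\label{thm:capacity}
Let $d\ge2$ and $M\ge d^2$ be integers, let $\alpha_0=\frac12\log_dM$, and let $S=(\Kc{M}/d)\oplus\Iq{d}$.
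\begin{enumerate}
\item There is an extension $F_0\in\Delta(\Gnc,\le)$ of $\Haem$ with exponent $\alpha_0$ such that
\[
2\sqrt M\le\Theta(S)\le F_0(S)\le2\sqrt M+1.
\]
\item Every $F\in\Delta(\Gnc,\le)$ of exponent $\alpha$ satisfies $F(S)\ge\frac13d^{|\alpha-\alpha_0|}\,\Theta(S)$.
\item There is exactly one $\alpha^*\ge1$ with $m_S(\alpha^*)=\Theta(S)$, and $|\alpha^*-\alpha_0|\le\log_d3$.
\end{enumerate}
The numbers $\alpha^*$ obtained in this way are dense in $[1,\infty)$. For every nonempty open interval $J\subseteq[1,\infty)$ and every constant $C$, one can choose $d$ and $M$ so that $F(S)\ge C\,\Theta(S)$ for all $F$ with exponent outside $J$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:quotient}(i), a point of exponent $\alpha$ satisfies
\begin{equation}\label{eq:cosh}
F(S)\ge Md^{-\alpha}+d^\alpha=\sqrt M\big(d^{\alpha_0-\alpha}+d^{\alpha-\alpha_0}\big).
\end{equation}
Since $\Iq{2}\le S$, Proposition~\ref{prop:least}(ii) shows that some point attains $\Theta(S)$, so $\Theta(S)\ge2\sqrt M$. The point $F_0$ is supplied by Theorem~\ref{thm:quotient}(ii) at $\alpha_0\ge1$. This proves (i), and (ii) follows from \eqref{eq:cosh} and $\Theta(S)\le3\sqrt M$.

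The function $m_S(\alpha)=m_{\Kc{M}/d}(\alpha)+d^\alpha$ attains its minimum $\Theta(S)$. The first term is convex by Corollary~\ref{cor:shape} and the second is strictly convex, so the minimizer is unique. The estimate in (iii) follows from (ii).

Finally, fix $\gamma\ge1$, put $M=\lceil d^{2\gamma}\rceil$ and let $d\to\infty$. Then $\alpha_0$ and $\alpha^*$ tend to $\gamma$. If $\gamma\in J$, the factor in (ii) tends to infinity uniformly over $\alpha\notin J$.
\end{proof}

\paragraph{All possible profiles.}
The restrictions found in Corollary~\ref{cor:shape} are the only ones that survive scaling and passing to limits.

\begin{theorem}\label{thm:profiles}
A function $u:[1,\infty)\to\RR$ is a locally uniform limit of functions $\frac1n\log m_S$, with $n\ge1$ an integer and $S\in\Gnc$ nonzero, if and only if it is continuous, nonnegative and convex, and $u(\alpha)/\alpha$ is nonincreasing.
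\end{theorem}
\begin{proof}
Necessity follows from Corollary~\ref{cor:shape}. Conversely, let $u$ have these properties. By convexity and continuity it is the supremum of its right tangent lines $x+y\alpha$ at the points $\gamma>1$. Each of them has $x=u(\gamma)-\gamma u'_+(\gamma)\ge0$, because $u(\alpha)/\alpha$ is nonincreasing. On a compact interval we can therefore approximate $u$ uniformly by a function
\[
v(\alpha)=\max_{1\le j\le k}(x_j+y_j\alpha)
\]
with rational $x_j\ge0$ and rational $y_j$. As $u\ge0$, we may include the zero line, so that $v\ge0$.

Let $n$ be a multiple of all denominators and put $p(\alpha)=\sum_j2^{nx_j}(2^{ny_j})^\alpha$. The coefficients are positive integers and the bases are rational, so Theorem~\ref{thm:quotient} gives an $S$ with
\[
2^{nv}\le p\le m_S\le1+p\le(k+1)2^{nv}.
\]
Hence $|\frac1n\log m_S-v|\le\frac1n\log(k+1)$, which tends to zero as $n\to\infty$.
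\end{proof}

\paragraph{The value of a noiseless qubit.}
For $q\ge0$, let
\[
C_S(q)=\lim_{n\to\infty}\frac1n\log\ind\big(S^{\otimes n}\otimes\Iq{2}^{\otimes\lfloor qn\rfloor}\big)
\]
be the zero-error classical capacity of $S$ when $q$ noiseless qubits are supplied per use. The limit exists by Fekete's lemma. A point of exponent $\alpha$ bounds $C_S$ by a line of slope $\alpha$, so the exponent acts as an exchange rate between qubits and bits.

\begin{corollary}\label{cor:tradeoff}
Let $M\ge d\ge2$ and $T=\Kc{M}/d$. Then $C_T(0)=0$, and for all $q\ge0$,
\[
0\le C_T(q)-\min\{q\log_dM,\ q+\log(M/d)\}\le1.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:quotient}(ii) gives $C_T(q)\le\log(1+Md^{-\alpha})+\alpha q$ for all $\alpha\ge1$. The choices $\alpha=\log_dM$ and $\alpha=1$ give the upper bound, and $\alpha\to\infty$ gives $C_T(0)=0$.

For the lower bound, let $k\le n$ be maximal with $d^k\le2^{\lfloor qn\rfloor}$, and let $e=\lfloor2^{\lfloor qn\rfloor}/d^k\rfloor$. Then $\Iq{d}^{\otimes k}\otimes\Iq{e}\le\Iq{2}^{\otimes\lfloor qn\rfloor}$, so by \eqref{eq:activation} one can send $M^ke$ messages. The resulting rate is $q\log_dM$ for $q\le\log d$, and $q+\log(M/d)$ otherwise.
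\end{proof}

\section{Least admissible exponents}\label{sec:halflines}

We turn to spectral points of ordinary graphs. An \emph{umbrella} of $G$ is a pair $(c,P)$, where $c$ is a vector in a Hilbert space and $P=(P_g)_{g\in V(G)}$ is a family of orthogonal projections on that space, possibly zero, with $P_gP_{g'}=0$ for $g\not\simeq g'$.

\begin{definition}
Fix $\alpha\ge1$. A \emph{cover} of $w:V(G)\to\RR_{\ge0}$ is a finite family $(c_j,P_j)_j$ of umbrellas of $G$ such that
\[
\sum_j\norm{P_{j,g}c_j}^{2\alpha}\ge w(g)\qquad\text{for all }g\in V(G).
\]
Its \emph{cost} is $\sum_j\norm{c_j}^{2\alpha}$. We let $\tht{\alpha}(G)$ be the infimum of the costs of the covers of the constant function $1$.
\end{definition}

This is a fractional covering problem built from the umbrellas of Lov\'asz \cite{Lov79}; compare the fractional covers by induced subgraphs in \cite{HTS18}. By scaling the vectors, the infimal cost for the constant function $t$ is $t\,\tht{\alpha}(G)$. The proof of multiplicativity below passes to the span of each fibre, an idea that we take from \cite{BC19,Fri21b}. The proof of monotonicity adapts \cite[Proposition 3.7]{Vra22}.

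\begin{proposition}\label{prop:spectral}
For every $\alpha\ge1$ we have $\tht{\alpha}\in\Delta(\Gr,\le)$, and $\alpha$ is admissible for $\tht{\alpha}$.
\end{proposition}
\begin{proof}
Write $f=\tht{\alpha}$. Its value is $0$ on the empty graph and $1$ on a single vertex. Extending umbrellas by zero projections shows that $f$ is subadditive, and tensoring them shows that it is submultiplicative.

For the reverse inequalities, consider a cover on a graph $G$ of a function that is equal to $t$ on $W\subseteq V(G)$. Let $P_{j,W}$ be the projection onto the span of the ranges of the $P_{j,g}$ with $g\in W$. Replacing $c_j$ by $P_{j,W}c_j$ does not change $P_{j,g}c_j$ for $g\in W$, so
\begin{equation}\label{eq:restrict}
\sum_j\norm{P_{j,W}c_j}^{2\alpha}\ge t\,f(G[W]).
\end{equation}
Note also that $P_{j,W}P_{j,W'}=0$ if $g\not\simeq g'$ for all $g\in W$ and $g'\in W'$.

Given a cover of $1$ on $G\boxtimes H$, the projections $P_{j,\{g\}\times V(H)}$ and the vectors $c_j$ thus form umbrellas of $G$. By \eqref{eq:restrict} they cover the constant $f(H)$, which proves $f(G\boxtimes H)\ge f(G)f(H)$.

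Next, take a cover on $\bigsqcup_rH_r$ of the function equal to $t_r$ on $H_r$. For each $j$ the projections $P_{j,V(H_r)}$ are mutually orthogonal. Using $\alpha\ge1$ and \eqref{eq:restrict}, we get
\begin{equation}\label{eq:superadditive}
\sum_j\norm{c_j}^{2\alpha}\ge\sum_j\sum_r\norm{P_{j,V(H_r)}c_j}^{2\alpha}\ge\sum_rt_rf(H_r).
\end{equation}
In particular $f$ is additive.

Finally, suppose that $\bigoplus_rS_{H_r}\otimes\Iq{r}\le\bigoplus_DS_{G_D}\otimes\Iq{D}$, and take $\varphi$ and $U_h$ from Lemma~\ref{lem:normal} with $X_D=\Iq{D}$. From an umbrella $(c,P)$ of $G_D$ we form
\[
c'=c\otimes\sum_{i=1}^D\ket{i}\otimes\ket{i},\qquad
P'_h=\begin{cases}P_{\varphi(h)}\otimes U_hU_h^*\otimes I_D&\text{if }\varphi(h)\in V(G_D),\\0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:normal}, this is an umbrella of $\bigsqcup_rH_r$. It satisfies $\norm{c'}^2=D\norm{c}^2$, and $\norm{P'_hc'}^2=\pi(h)\norm{P_{\varphi(h)}c}^2$ when $\varphi(h)\in V(G_D)$. Nearly optimal covers of $1$ on the graphs $G_D$ therefore combine to a cover of $h\mapsto\pi(h)^\alpha$ with cost arbitrarily close to $\sum_Df(G_D)D^\alpha$. By \eqref{eq:superadditive},
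\[
\sum_rf(H_r)r^\alpha\le\sum_Df(G_D)D^\alpha.
\]
The case in which all dimensions are $1$ shows that $f$ is monotone on graphs. The general case shows that $f_\alpha$ is monotone on $\cA$.
\end{proof}

To exclude smaller exponents we use the graphs that rule out extensions of $\fcc$ in \cite[Proposition 3.6]{Vra22}. For $n$ divisible by $4$, let $\overline{\Omega_n}$ be the complement of the Hadamard graph. Its vertex set is $\{-1,1\}^n$, and $x\not\simeq y$ if and only if $x$ and $y$ are orthogonal. The unit vectors $x/\sqrt n$ and Lemma~\ref{lem:normal} show that
\begin{equation}\label{eq:Hadamard}
S_{\overline{\Omega_n}}\le\Iq{n}.
\end{equation}

We need Bonami's hypercontractive inequality \cite{Bon70}, \cite[Chapter 9]{ODo14}. For a function $g$ on $\{-1,1\}^n$, let $g_k$ be the part of degree $k$ of its Fourier expansion, and take norms with respect to the uniform probability measure. Then
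\begin{equation}\label{eq:Bonami}
\sum_{k=0}^n(p-1)^k\norm{g_k}_2^2\le\norm{g}_p^2\qquad(1<p\le2).
\end{equation}
This remains true for functions with values in a Hilbert space. Indeed, the left hand side is $\norm{\mathsf{T}g}_2^2$ for the noise operator $\mathsf{T}$ with correlation $\sqrt{p-1}$. This operator is an average, so pointwise $\norm{\mathsf{T}g}\le\mathsf{T}\norm{g}$, and the scalar inequality applies to $x\mapsto\norm{g(x)}$.

\begin{lemma}\label{lem:Hadamard}
For every $\alpha\ge1$ there is a constant $C_\alpha$ such that $\tht{\alpha}(\overline{\Omega_n})\ge n^\alpha/C_\alpha$ for all $n\ge4\lceil\alpha\rceil$ divisible by $4$.
\end{lemma}
\begin{proof}
Let $(c,P)$ be an umbrella with $\norm{c}=1$, and put $a(x)=\norm{P_xc}^2\in[0,1]$ and $\mu=\EE_xa(x)^\alpha$. It suffices to show that $\mu\le C_\alpha n^{-\alpha}$, since the lemma then follows by averaging the covering constraints over $x$.

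Let $\mathsf{M}$ be the operator that averages a function over the vertices orthogonal to a given one. Its eigenvalue $\lambda_k$ on a character of degree $k$ is the mean of that character over the balanced sign vectors. By symmetry, $\binom nk\lambda_k$ is the coefficient of $t^k$ in $(1-t^2)^{n/2}$. Hence $\lambda_0=1$, $\lambda_{n-k}=\lambda_k$, $\lambda_k=0$ for odd $k$, and
\[
\lambda_{k+2}=-\frac{k+1}{n-k-1}\lambda_k\qquad\text{for even }k\le n-2.
\]
In particular $|\lambda_k|$ is nonincreasing along the even $k\le n/2$. With $\ell=2\lceil\alpha\rceil\le n/2$ we obtain
\begin{equation}\label{eq:eigenvalues}
|\lambda_k|\le\frac2n\quad(0<k<n),\qquad
|\lambda_k|\le\Big(\frac{2\ell}n\Big)^{\ell/2}\le\Big(\frac{2\ell}n\Big)^\alpha\quad(\ell\le k\le n-\ell).
\end{equation}

Consider the vector-valued function $g(x)=a(x)^{\alpha-1}P_xc$, and let $p=2\alpha/(2\alpha-1)\in(1,2]$. We have $\langle c,g(x)\rangle=a(x)^\alpha$ and $\norm{g(x)}=a(x)^{\alpha-1/2}$, so
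\[
\norm{g_0}_2^2\ge\mu^2,\qquad\norm{g}_p^2=\mu^{2-1/\alpha},\qquad\norm{g}_2^2=\EE_xa(x)^{2\alpha-1}\le\mu.
\]
By \eqref{eq:Bonami},
\[
\sum_{k<\ell}\norm{g_k}_2^2\le(2\alpha-1)^\ell\mu^{2-1/\alpha}.
\]
Applying \eqref{eq:Bonami} to $x_1\cdots x_n\,g(x)$ gives the same bound for the sum over $k>n-\ell$.

The vectors $g(x)$ and $g(y)$ are orthogonal whenever $x$ and $y$ are. Together with $\lambda_n=1$ and \eqref{eq:eigenvalues}, this gives
\[
\begin{split}
0&=\EE_x\langle g(x),\mathsf{M}g(x)\rangle=\sum_{k=0}^n\lambda_k\norm{g_k}_2^2\\
&\ge\mu^2-\frac4n(2\alpha-1)^\ell\mu^{2-1/\alpha}-\Big(\frac{2\ell}n\Big)^\alpha\mu.
\end{split}
\]
One of the two subtracted terms is thus at least $\mu^2/2$. It follows that $\mu\le(8(2\alpha-1)^\ell/n)^\alpha$ or $\mu\le2(2\ell/n)^\alpha$, as required.
\end{proof}

\begin{theorem}\label{thm:halflines}
For every real $\alpha\ge1$, the set of admissible exponents for $\tht{\alpha}$ is $[\alpha,\infty)$. Consequently, the sets of admissible exponents of the points of $\Delta(\Gr,\le)$ are exactly the empty set and the half-lines $[\alpha,\infty)$ with $\alpha\ge1$.
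\end{theorem}
\begin{proof}
By Proposition~\ref{prop:spectral} and Theorem~\ref{thm:Vrana}(ii), every $\gamma\ge\alpha$ is admissible. If $\gamma$ is admissible, then \eqref{eq:Hadamard} and Lemma~\ref{lem:Hadamard} give $n^\alpha/C_\alpha\le n^\gamma$ for arbitrarily large $n$, so $\gamma\ge\alpha$. The empty set occurs for $\fcc$, and we noted after Theorem~\ref{thm:Vrana} that no other sets are possible.
\end{proof}

The family connects the Lov\'asz number $\vartheta$ with $\fcc$. In particular, although $\fcc$ has no extension, it is a pointwise limit of spectral points that do.

\begin{proposition}\label{prop:endpoints}
We have $\tht{1}=\vartheta$. For every nonempty graph $G$, the value $\tht{\alpha}(G)$ is nondecreasing in $\alpha$, and
\[
0\le\frac1{\tht{\alpha}(G)}-\frac1{\fcc(G)}\le2^{-\alpha}.
\]
\end{proposition}
\begin{proof}
For $\alpha=1$, the direct sum of the umbrellas in a cover of $1$ is a single umbrella of the same cost with $\norm{P_gc}\ge1$ for all $g$. Replacing $P_g$ by the projection onto the line through $P_gc$ turns the problem into the definition of $\vartheta$ by orthonormal representations \cite{Lov79}.

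For general $\alpha$, a cover of $1$ can be described by weights $\lambda_j\ge0$ and umbrellas with unit vectors $c_j$, subject to $\sum_j\lambda_j\norm{P_{j,g}c_j}^{2\alpha}\ge1$ and with cost $\sum_j\lambda_j$. These constraints become stronger as $\alpha$ grows. The indicator function of a clique gives a one-dimensional umbrella, so $\tht{\alpha}\le\fcc$.

By linear programming duality there is a weight $w\ge0$ on $V(G)$ of total mass $\fcc(G)$ that gives mass at most $1$ to each clique. For an umbrella with $\norm{c}=1$, the vertices with $\norm{P_gc}^2>1/2$ form a clique, and hence
\[
\sum_gw(g)\norm{P_gc}^{2\alpha}\le1+2^{-\alpha}\fcc(G).
\]
Summing the covering constraints with weights $w$ gives $\fcc(G)\le\tht{\alpha}(G)\big(1+2^{-\alpha}\fcc(G)\big)$, which is the remaining inequality.
\end{proof}

\section{Comments}\label{sec:comments}

\begin{enumerate}
\item The log-convexity theorem \cite[Theorem 4.2]{Vra22} is also sharp. Let $f$ be the combination of $\tht{\alpha}$ and $\tht{\gamma}$ with weights $\lambda$ and $1-\lambda$, in the sense of \cite{Vra21}. That theorem shows that $\lambda\alpha+(1-\lambda)\gamma$ is admissible for $f$. On vertex-transitive graphs such a combination is the weighted geometric mean \cite[Section 5]{Vra22}, so \eqref{eq:Hadamard} and Lemma~\ref{lem:Hadamard} exclude every smaller exponent.

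\item The value $\tht{\alpha}(\overline{\Omega_n})$ has order $n^\alpha$. The Lov\'asz number, $\Haem$ and the R\'enyi points of \cite{MD26} are bounded by the projective rank of the complement \cite{LZ21,MD26}, which is at most $n$ on these graphs. On the other hand, $\fcc(\overline{\Omega_n})$ grows exponentially \cite{FR87}. For $\alpha>1$, the point $\tht{\alpha}$ is therefore not a log-convex combination of these parameters.

\item The channels in Section~\ref{sec:prescribed} are explicit, but the spectral points are obtained nonconstructively. Theorem~\ref{thm:quotient}(ii) is proved for extensions of $\Haem$, and we do not know whether it holds for extensions of $\vartheta$. In Theorem~\ref{thm:capacity}, an extension of $\Haem$ comes within $1$ of the capacity, while the point that attains it exactly may restrict to another graph parameter.

\item Since $\tht{\alpha}\ge\vartheta$, the points of Section~\ref{sec:halflines} do not improve any bound on the Shannon capacity of a graph. It would be interesting to know whether a point of $\Delta(\Gr,\le)$ with least admissible exponent in $(1,\infty)$ can, on some graph, be smaller than all points for which $1$ is admissible. This would be a counterpart of Theorem~\ref{thm:capacity} for classical channels.
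\end{enumerate}

\end{document}
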